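\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sZ}{\mathsf{Z}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Quantum Multiple-Access Channel with Isometric Cribbing: Measuring First Can Cost Half the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
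Classical communication is studied over a quantum multiple-access channel whose cribbing channel is a finite-dimensional isometry, so that Transmitter 2 measures the whole environment of Transmitter 1. Given an unlimited classical link from Transmitter 2 to the receiver, and no feedback or pre-shared entanglement, the best rate of Transmitter 1 is the environment-assisted classical capacity. Winter proved in 2005 that this capacity is at least $\frac12\log d$, where $d$ is the input dimension. His proof that the constant is optimal assumed an additivity conjecture that was later refuted, and he left open whether the order of the measurements matters. Both questions are settled here. For every $\eps>0$ and all large $d$, there is an isometry whose environment-assisted capacity is at most $(\frac12+\eps)\log d$, allowing entangled codewords and collective measurements. The same isometry delivers $\log d$ bits in a single use, without error, if the receiver may first send $\eps\log d$ bits to Transmitter 2. Hence, the worst-case capacity is $(\frac12+o(1))\log d$, and the supremum of the ratio between the two-way and one-way capacities of isometries is exactly $2$.
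\end{abstract}

\section{Introduction}
In a multiple-access channel (MAC) with cribbing, one transmitter observes the signal of the other and uses the observation in order to cooperate \cite{WvdM}. Pereg, Deppe, and Boche \cite{PDB} introduced a quantum version, in which a cribbing channel splits the signal of Transmitter 1 into two systems. One of them travels on towards the receiver, and Transmitter 2 measures the other. For classical inputs and strictly-causal deterministic cribbing, they showed that the cutset bound is achievable. The quantum counterpart of a lossless deterministic split is an isometry. An isometry keeps all of the information in its two outputs, so any loss is due to the fact that one output must be measured separately. Our purpose is to find how large this loss can be.

As pointed out in \cite{PDB}, cribbing is related to communication with a helper in the environment. That model goes back to Gregoratti and Werner \cite{GW} and to Hayden and King \cite{HK}. Its quantum capacity was found by Smolin, Verstraete, and Winter \cite{SVW}, but its classical capacity is far less understood. Hayden and King showed that one bit per use can be sent whenever the input dimension $d$ is at least two (see also \cite{GA}). Watrous \cite{Watrous} showed that a single use cannot always carry $\log d$ bits.

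Winter \cite{Winter} proved the general lower bound $\frac12\log d$. He also gave channels that nearly meet it, provided that the entanglement of formation is superadditive, and asked for a proof without this hypothesis. The hypothesis is now known to be false \cite{Shor,Hastings}. Furthermore, Winter defined capacities in which the helper measures first, the receiver measures first, or the two interact freely, and he presumed them to be inequivalent. The converse bounds in \cite{Winter,BHSS} cannot tell these capacities apart. They rest on the entanglement of the received codewords, and they hold for every order of the measurements.

We show that the order can change the capacity by the largest factor that Winter's bound permits. For large $d$, we construct isometries whose capacity is about $\frac12\log d$ when the cribbing encoder measures first, and exactly $\log d$ when the receiver does. In particular, the constant $\frac12$ is optimal. In the corresponding MAC, cribbing adds almost nothing, whether it is strictly causal, causal, or non-causal. Yet, a low-rate feedback link to the cribbing encoder almost doubles the rate of Transmitter 1.

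The construction is based on information locking \cite{DHLST}. The cribbing encoder gets half of the input bits in a basis that is selected by a short key, while the receiver gets the key and the other half. Locking alone does not limit the capacity, since the transmitter may fix the key, or use a superposition that undoes the change of basis. We prevent both by a permutation and a pattern of phases, selected by a seed that is generated inside the channel. In an isometry, such a seed becomes entanglement between the two outputs, and so it has to be short. The main task is to prove that a short seed suffices against codes of every length.

Section~\ref{sec:def} contains the model and earlier results. Three lemmas are stated in Section~\ref{sec:tools}. The channel and the capacity theorems appear in Section~\ref{sec:main}, followed by a discussion in Section~\ref{sec:summary}. All proofs are in the appendices.

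\section{Definitions and Related Work}
\label{sec:def}
\subsection{Notation, States, and Information Measures}
Hilbert spaces are finite-dimensional, measurements have finitely many outcomes, and logarithms are to base $2$. For a sequence $V^n$ and a set $S\subseteq[1:n]$, write $V_S=(V_i)_{i\in S}$, and let $S^c$ be the complement of $S$. If $S$ is random, then an expression such as $H(V_S|S)$ is an average over its values. The von Neumann entropy, mutual information, and relative entropy are denoted by $H$, $I$, and $D$. For $y\in\{0,1\}^t$, the Pauli operator $\sZ^y$ acts on $t$ qubits by $\sZ^y\ket{x}=(-1)^{x\cdot y}\ket{x}$.

We will use the following consequence of Jensen's inequality. If $p$ is a probability distribution, $\sigma$ is a nonnegative measure, and $f\geq0$, then
\begin{align}
\EE_p\log f\leq D(p\|\sigma)+\log\sum_x\sigma(x)f(x)\,.
\label{eq:DV}
\end{align}

\subsection{Quantum MAC with Isometric Cribbing}
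We adopt the model of \cite{PDB}. Alice 1 encodes a message $M_1$ in an arbitrary state of $A_1^n$, and each $A_{1,i}$ passes through a cribbing channel $\cL_{A_1\to A_1'E}$. Alice 2 measures $E^n$, and prepares $A_2^n$ according to the outcomes and her message $M_2$. Bob decodes both messages from the output of $\cN_{A_1'A_2\to B}^{\otimes n}$.

Before she sends $A_{2,i}$, Alice 2 has access to $E^{i-1}$, to $E^i$, or to $E^n$. The respective capacity regions, for vanishing average error, are $\cC_{\text{s-c}}\subseteq\cC_{\text{caus}}\subseteq\cC_{\text{n-c}}$. The region without cribbing is $\cC_{\text{none}}$. There is no pre-shared entanglement, and no feedback unless stated.

\begin{definition}
The cribbing channel is \emph{isometric} if $\cL(\rho)=\mathsf{J}\rho\mathsf{J}^\dagger$ for an isometry $\mathsf{J}$ from $A_1$ to $A_1'E$. The dimension of $A_1$ is denoted by $d$.
\end{definition}

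\begin{definition}
For an integer $C_0\geq0$, the channel $\cN_{C_0}$ delivers $A_1'$ to Bob unchanged, together with $C_0$ classical bits from Alice 2.
\end{definition}

\subsection{Coding with a Measuring Helper}
\begin{definition}
A $(2^{nR},n)$ one-way code for $\cL$ consists of states $\rho^m$ on $A_1^n$, for $m\in[1:2^{nR}]$, a measurement on $E^n$ with outcome $Z$, and a decoding measurement on $A_1'^n$ that may depend on $Z$. The \emph{environment-assisted capacity} $C^{\to}(\cL)$ is the supremum of the rates that are achievable with vanishing average error.
\end{definition}
Exchanging the roles of $E$ and $A_1'$ gives the capacity $C^{\leftarrow}(\cL)$. Allowing local operations and two-way classical communication between their holders gives $C^{\leftrightarrow}(\cL)$. Both one-way capacities are at most $C^{\leftrightarrow}(\cL)$, which is at most $\log d$.

\subsection{Related Work}
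\begin{theorem}[see {\cite[Corollary 4]{Winter}}]
\label{th:Winter}
Every isometric channel with input dimension $d$ satisfies $C^{\to}(\cL)\geq\frac12\log d$.
\end{theorem}

\begin{remark}
Winter's converse \cite[Corollary 10]{Winter} states that if every pure codeword produces at least $nh$ ebits of entanglement between $A_1'^n$ and $E^n$, for all $n$, then
$C^{\leftrightarrow}(\cL)\leq\log\dim A_1'+\log\dim E-h$.
Our channels have $C^{\leftrightarrow}(\cL)=\log d$. Thus, no estimate of $h$ can give a nontrivial bound for them.
\end{remark}

Measure-forward coding for general quantum relay channels is studied in \cite{Relay}.

\section{Information Theoretic Tools}
\label{sec:tools}
\subsection{Coherence}
Let $F$ be a register of qubits, and let $X$ be the outcome of measuring it in the standard basis. For a state in which $Q$ is classical, define
\begin{align}
\Gamma(F|Q)=H(X|Q)-H(F|Q)=D\big(\rho_{QF}\,\|\,\Delta_F(\rho_{QF})\big)\,,
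\end{align}
where $\Delta_F$ dephases $F$. This is the average relative entropy of coherence \cite{BCP}.

\begin{lemma}
\label{lem:coh}
Let $F,F'$ be registers with outcomes $X,X'$, and let $Q,J,Y$ be classical.
\begin{enumerate}[1)]
\item $\Gamma(F|Q)\leq\Gamma(F|QJ)\leq\Gamma(F|Q)+H(J)$.
\item $\Gamma(FF'|Q)\leq\Gamma(F'|QX)+H(X|QJ)$.
\item Suppose that $F$ has $t$ qubits and $Y$ has $t$ bits. If $\rho'$ is obtained from $\rho_{YFF'}$ by applying $\sZ^Y$ to $F$, then
\begin{align}
\Gamma(FF')_\rho+\Gamma(FF')_{\rho'}\leq\Gamma(F'|X)_\rho+\Gamma(FF'|Y)_\rho+t-H(Y|XX')\,.
\end{align}
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:coh} for the proof.

\subsection{Permutations with a Short Seed}
Divide a string of $N=Ls$ bits into $L$ blocks of $s$ bits. For a permutation $\pi$ of $\{0,1\}^N$ and a set $\cP\subseteq[1:L]$, the \emph{hash} $\pi^{\cP}(v)$ consists of the blocks of $\pi(v)$ in the positions $\cP$.

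\begin{lemma}[Splitting]
\label{lem:split}
Fix $L\geq2$, let $s$ be sufficiently large, and set
\begin{align}
k=N2^{\lceil\sqrt N\rceil}\,,\qquad\delta=20L\sqrt N\,.
\end{align}
There are permutations $\pi_1,\ldots,\pi_k$ of $\{0,1\}^N$ with the following property. Let $|\cP^*|>|\cP|$, let $n$ be arbitrary, and let $(G^n,V^n)$ have any joint distribution on $[1:k]^n\times\{0,1\}^{Nn}$. Put
\begin{align}
W_i=\pi_{G_i}^{\cP}(V_i)\,,\quad W_i^*=\pi_{G_i}^{\cP^*}(V_i)\,,\quad\eta=n\log k-H(G^n|V^n)\,.
\end{align}
Then there is a set $S\subseteq[1:n]$, which is a function of $(G^n,W^{*n})$, such that
\begin{align}
H(V_S|W_S^*,S,G^n)&\leq\delta(n+\eta)\,,\label{eq:splitA}\\
H(W_{S^c}|V_S,S,G^n)&\geq s|\cP|\,\EE|S^c|-\delta(n+\eta)\,.\label{eq:splitB}
\end{align}
\end{lemma}
In words, the longer hash nearly determines the source on $S$, and the shorter hash is nearly uniform elsewhere. The proof is in Appendix~\ref{app:split}. The permutations act as extractors, as in \cite{FHS}, and the division of the coordinates is inspired by the density-restoring partitions of \cite{GPW}. Here, it is essential that $S$ can be computed from a hash alone.

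\subsection{Locking}
Fix an integer $r\geq2$. Let $F$ consist of $r\ell$ qubits, and let $K$ be a key of $\ell$ bits, so that $W=(X,K)$ has $t=(r+1)\ell$ bits. Given an orthonormal basis $\{\ket{\phi_{x,\kappa}}\}_x$ for each key value $\kappa$, to \emph{lock} $F$ is to apply the unitary $\ket{x}\mapsto\ket{\phi_{x,K}}$.

\begin{lemma}[Locking]
\label{lem:lock}
For sufficiently large $\ell$, there are bases with the following property. Consider any $n$, any fixed $S\subseteq[1:n]$, and any state of $MK^nF^n$ in which $M$ and $K^n$ are classical. Lock each $F_i$ with $K_i$, and let $Z$ be the outcome of any measurement on $F^n$. Then,
\begin{align}
\frac{I(M;Z)}{r+1}\leq\Gamma(F^n|MK^n)+H(W_S)+\big[t|S^c|-H(W_{S^c}|W_S)\big]+4n\log t\,,
\label{eq:lock}
\end{align}
where the right-hand side is evaluated before locking.
\end{lemma}
The proof is in Appendix~\ref{app:lock}. Locking of classical data by random bases is well known \cite{HLSW,FHS}. The lemma accounts, uniformly in $n$, for coherence in the data and for deviations from uniformity.

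\section{Main Results}
\label{sec:main}
\subsection{The Cribbing Channel}
Fix an integer $r\geq2$, let $s$ be large, and set
\begin{align}
a_0=r^4\,,\quad b_0=r^4+2r^3\,,\quad L=a_0+r^3+b_0\,,\quad N=Ls\,.
\end{align}
Take the permutations of Lemma~\ref{lem:split}, and the bases of Lemma~\ref{lem:lock} with $\ell=r^3s$. Write
\begin{align}
\pi_g(v)=(x,\kappa,y)\,,
\end{align}
where $x=(x_1,\ldots,x_{a_0})$ has $a_0$ blocks, $\kappa$ has $r^3$ blocks, and $y=(y_1,\ldots,y_{b_0})$ has $b_0$ blocks. Define
\begin{align}
\mathsf{J}\ket{v}=\frac{1}{\sqrt{k\,2^{a_0+b_0}}}\sum_{g=1}^k\ \sum_{\theta\in\{0,1\}^{a_0+b_0}}(-1)^{\sum_{a,b}\theta_{a+b}\,x_a\cdot y_b}\;\ket{g,\theta,\kappa,y}_{A_1'}\otimes\big(\ket{g,\theta}\ket{\phi_{x,\kappa}}\big)_E\,,
\label{eq:J}
\end{align}
with $(x,\kappa,y)=\pi_g(v)$ in each term. For every value of the seed $(g,\theta)$, the input undergoes a unitary. Hence, $\mathsf{J}$ is an isometry. Randomized controlled phases were previously used, with a long seed, in the channels of Smith and Smolin \cite{SS}.

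\subsection{One-Way and Two-Way Capacities}
\begin{theorem}
\label{th:main}
For every $\eps>0$ and every sufficiently large $d$, there is an isometric cribbing channel $\cL$ with input dimension $d$ such that the following hold.
\begin{enumerate}[1)]
\item The environment-assisted capacity satisfies
\begin{align}
C^{\to}(\cL)\leq\left(\tfrac12+\eps\right)\log d\,.
\end{align}
\item $C^{\leftarrow}(\cL)=C^{\leftrightarrow}(\cL)=\log d$. Moreover, Bob can decode one of $d$ messages from a single use, without error, if he sends at most $\eps\log d$ bits to Alice 2 and she replies with at most $\frac12\log d$ bits.
\end{enumerate}
\end{theorem}
Theorem~\ref{th:main} is proved in Appendix~\ref{app:main}. The converse has three ingredients. Lemma~\ref{lem:split} divides the channel uses into those where Bob already knows the input, and those where the data and the key are nearly uniform. On the latter, Lemma~\ref{lem:lock} shows that the cribbing measurement learns little, unless the data register is coherent. Finally, a recursion based on Lemma~\ref{lem:coh} shows that the phases leave little coherence, whatever the codeword may be.

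Combining Theorems~\ref{th:Winter} and~\ref{th:main} with $C^{\leftrightarrow}\leq\log d$ gives the following.
\begin{corollary}
The infimum of $C^{\to}(\cL)$ over isometric channels with input dimension $d$ is $(\frac12+o(1))\log d$ as $d\to\infty$. Over all isometric channels with $d\geq2$,
\begin{align}
\sup_{\cL}\frac{C^{\leftrightarrow}(\cL)}{C^{\to}(\cL)}=\sup_{\cL}\frac{C^{\leftarrow}(\cL)}{C^{\to}(\cL)}=2\,.
\end{align}
\end{corollary}

\begin{remark}
The seed in (\ref{eq:J}) has $O(\sqrt N)$ bits for fixed $r$. It cannot be replaced by a long one. By \cite{SVW}, $C^{\to}(\cL)\geq\min\{H(A_1),H(A_1')\}$ for every input state, and a seed of $N/2$ bits would raise this bound to $\log d$.
\end{remark}

\subsection{Capacity Regions with Cribbing}
\begin{theorem}
\label{th:MAC}
\leavevmode
\begin{enumerate}[1)]
\item Let $\cL$ be isometric. With strictly-causal, causal, or non-causal cribbing, the supremum of the achievable rates $R_1$, over all communication channels $\cN$, equals $C^{\to}(\cL)$.
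\item For every $\eps>0$ and infinitely many $d$, there is an isometric $\cL$ such that, for every $C_0$, the regions of $\cN_{C_0}\circ\cL$ satisfy
\begin{align}
\left\{R_1\leq\tfrac12\log d,\ R_2\leq C_0\right\}\subseteq\cC_{\text{none}}\subseteq\cC_{\text{n-c}}\subseteq\left\{R_1\leq\left(\tfrac12+\eps\right)\log d,\ R_2\leq C_0\right\}.
\end{align}
\item For the same $\cL$ and $C_0\geq\frac12\log d$, suppose that Bob has a classical feedback link of rate $\eps\log d$ to Alice 2. Then, $(R_1,R_2)=(\log d,\ C_0-\frac12\log d)$ is achievable with strictly-causal cribbing.
\end{enumerate}
\end{theorem}
The proof appears in Appendix~\ref{app:MAC}.

\begin{remark}
For $C_0\geq\frac12\log d$, each of the two cuts between Alice 1 and Bob can carry $\log d$ bits per use. The cutset bound on $R_1$ is therefore loose by almost a factor of two, in contrast with deterministic classical cribbing \cite{PDB}.
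\end{remark}

\section{Summary and Discussion}
\label{sec:summary}
We have determined the worst-case cost of measuring the cribbing system, when the cribbing channel is an isometry and the links to the receiver are unrestricted. At least half of the input bandwidth always survives, by Winter's theorem, and no larger fraction can be guaranteed. This loss occurs for channels whose outputs are perfectly distinguishable by local measurements in the opposite order.

Our channels are obtained by random selection, and the converse is proved for vanishing error. We have not determined the second-order term of the worst-case capacity. It also remains to decide whether both one-way capacities of a single isometry can be close to $\frac12\log d$ while $C^{\leftrightarrow}=\log d$.

\appendices

\section{Proof of Lemma~\ref{lem:coh} (Coherence)}
\label{app:coh}
\subsection*{Part 1}
The first inequality is data processing for the relative entropy. The second holds since $\Gamma(F|QJ)-\Gamma(F|Q)=I(J;F|Q)-I(J;X|Q)\leq H(J)$.

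\subsection*{Part 2}
The difference $\Gamma(FF'|Q)-\Gamma(F'|QX)$ equals $D(\rho_{QFF'}\|\Delta_F(\rho_{QFF'}))$. It does not decrease when $J$ is included, so it is at most
\begin{align}
H(X|QJ)+H(F'|XQJ)-H(FF'|QJ)\,.
\end{align}
Fix $(Q,J)$, and let $R$ purify $FF'$. Given $X$, the state of $F'R$ is pure. Hence, $H(F'|X)=H(R|X)\leq H(R)=H(FF')$, which proves the claim.

\subsection*{Part 3}
Write $\rho=\sum_y\kb{y}\otimes\rho^y_{FF'}$, and define
\begin{align}
\sigma_{J_1J_2FF'}=2^{-t}\sum_{u,y\in\{0,1\}^t}\kb{u}\otimes\kb{u\oplus y}\otimes\sZ^u\rho^y_{FF'}\sZ^u\,.
\end{align}
Each of $J_1,J_2$ is uniform, and averaging over $u$ dephases $F$. Thus,
\begin{align}
H(J_1FF')_\sigma&=t+H(FF')_\rho\,,& H(J_2FF')_\sigma&=t+H(FF')_{\rho'}\,,\nonumber\\
H(J_1J_2FF')_\sigma&=t+H(YFF')_\rho\,,& H(FF')_\sigma&=H(XF')_\rho\,.
\end{align}
Strong subadditivity, $I(J_1;J_2|FF')_\sigma\geq0$, now reads
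\begin{align}
H(FF')_\rho+H(FF')_{\rho'}\geq H(XF')_\rho+H(YFF')_\rho-t\,.
\end{align}
The distribution of $XX'$ is the same under $\rho$ and $\rho'$. Subtracting both sides from $2H(XX')$ gives the claim. \qed

\section{Proof of Lemma~\ref{lem:split} (Splitting)}
\label{app:split}
Let $\beta=1/\sqrt N$ and $\gamma=\beta/(1+\beta)$.

\subsection{Selection of the Permutations}
Given $\cP$ and a function $\varphi\geq0$ on $\{0,1\}^N$, let $t=s|\cP|$, and let $\varphi_g(w)$ be the sum of $\varphi(v)$ over all $v$ with $\pi_g^{\cP}(v)=w$. We find permutations such that, for all $\cP$ and $\varphi$,
\begin{align}
\frac1k\sum_{g,w}\varphi_g(w)^{1+\beta}\leq34\Big[\sum_v\varphi(v)^{1+\beta}+2^{-\beta t}\Big(\sum_v\varphi(v)\Big)^{1+\beta}\Big]\,.
\label{eq:moment}
\end{align}

Draw $\pi_1,\ldots,\pi_k$ uniformly and independently. For a set $\cA$ of $j\geq1$ strings, call $w$ \emph{heavy} for $g$ if more than $k(1+j2^{-t})$ elements of $\cA$ are hashed to $w$. Each $g$ has at most $\min\{j,2^t\}/k$ heavy values. Say that the selection fails if, for some $\cP$ and $\cA$, at least $Nj$ pairs $(g,v)\in[1:k]\times\cA$ have a heavy hash.

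There are $2^L$ choices of $\cP$, at most $2^{Nj}$ choices of $\cA$, at most $(2^t+1)^j\leq2^{(N+1)j}$ choices of the $k$ sets of heavy values, and $\binom{kj}{Nj}\leq(ek/N)^{Nj}$ choices of the pairs. Each set of heavy values has density at most $1/k$, so the chosen pairs all land in these sets with probability at most $k^{-Nj}$. The failure probability is therefore at most
\begin{align}
2^L\sum_{j\geq1}\big(2^{2N+1}(e/N)^N\big)^j<1
\end{align}
for large $s$. Fix a selection that does not fail.

If $\varphi$ is the indicator of $\cA$, then the left-hand side of (\ref{eq:moment}) is
\begin{align}
\frac1k\sum_g\sum_{v\in\cA}\varphi_g\big(\pi_g^{\cP}(v)\big)^\beta\leq jk^\beta(1+j2^{-t})^\beta+\frac{Nj}{k}2^{\beta N}\leq4\big[j+2^{-\beta t}j^{1+\beta}\big]\,,
\label{eq:indicator}
\end{align}
since $2^{\beta N}\leq k/N$, and $k^\beta\leq3$ for large $N$.

In general, scale $\varphi$ so that its maximum is $1$, and let $\cA_i=\{v:2^{-i-1}<\varphi(v)\leq2^{-i}\}$ for $0\leq i<N$. Then, $\varphi$ is bounded by $\sum_i2^{-i}1_{\cA_i}$ plus a remainder of total mass at most $1$. By (\ref{eq:indicator}), the $N$ level sets together contribute at most $4\cdot2^{1+\beta}\leq16$ times the bracket in (\ref{eq:moment}). The remainder contributes at most $1\leq\sum_v\varphi(v)^{1+\beta}$. By convexity, adding the $N+1$ parts costs a factor $(N+1)^\beta\leq2$. This proves (\ref{eq:moment}).

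\subsection{Extension to $n$ Coordinates}
A \emph{pattern} assigns a set $\cP_i$, possibly empty, to each coordinate $i$. Let $t(T)=s\sum_{i\in T}|\cP_i|$. For $\varphi\geq0$ on $\{0,1\}^{Nn}$, define $\varphi_{g^n}$ by hashing every coordinate, and let $\varphi(v_T)$ be the sum of $\varphi$ over the coordinates outside $T$.

Apply (\ref{eq:moment}) to the first coordinate, with the other seeds and hash values held fixed, then to the second coordinate, and so on. Summing over one coordinate commutes with hashing the others. Hence,
\begin{align}
\frac1{k^n}\sum_{g^n,w^n}\varphi_{g^n}(w^n)^{1+\beta}\leq34^n\sum_{T\subseteq[1:n]}2^{-\beta t(T^c)}\sum_{v_T}\varphi(v_T)^{1+\beta}\,.
\label{eq:momentn}
\end{align}

Let $p$ be the marginal distribution of $V^n$. For $v^n$ in its support, with hash $w^n$ under $g^n$, define
\begin{align}
f(T)=-\log p(v_T)\,,\quad\mu=\min_T\big[f(T)+t(T^c)\big]\,,\quad\imath=-\log p_{g^n}(w^n)\,.
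\end{align}
Take $\varphi=p\,2^{\gamma\mu}$. Then, $\varphi(v_T)\leq p(v_T)^{1-\gamma}2^{\gamma t(T^c)}$ for every $T$. As $(1-\gamma)(1+\beta)=1$, each term of the sum over $T$ in (\ref{eq:momentn}) is at most $1$. By H\"older's inequality with exponents $1+\beta$ and $1/\gamma$,
\begin{align}
\frac1{k^n}\sum_{g^n,v^n}p(v^n)2^{\gamma(\mu-\imath)}=\frac1{k^n}\sum_{g^n,w^n}\varphi_{g^n}(w^n)\,p_{g^n}(w^n)^\gamma\leq68^n\,.
\end{align}
Let $\Xi$ be the maximum of $\mu-\imath$ over the patterns with $\cP_i\in\{\emptyset,\cP,\cP^*\}$, of which there are at most $3^n$. The divergence of the law of $(G^n,V^n)$ from $k^{-n}p(v^n)$ is $\eta$. Thus, by (\ref{eq:DV}),
\begin{align}
\EE\,\Xi\leq(\sqrt N+1)(8n+\eta)\,.
\label{eq:Xi}
\end{align}

\subsection{The Set $S$}
Let $t=s|\cP|$ and $t^*=s|\cP^*|\geq t+s$. Let $f^*(T)$ be the value of $\imath$ for the pattern that is $\cP^*$ on $T$ and empty elsewhere. It depends on $(G^n,W_T^*)$ only, and $f^*(T)\leq f(T)$. Define $S$ as the minimizer of
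\begin{align}
f^*(T)+t|T^c|
\end{align}
over $T\subseteq[1:n]$, with a fixed rule for ties.

Consider a pattern that is determined by $S$. The entropy of its hash given $(S,G^n)$ equals $\EE\,\imath$, minus the average divergence of the conditional law of the hash from $p_{G^n}$. By data processing, this divergence is at most $I(V^n;S,G^n)\leq n+\eta$. In particular,
\begin{align}
H(W_S^*|S,G^n)\geq\EE f^*(S)-n-\eta\,.
\label{eq:low1}
\end{align}
For the pattern that is $\cP^*$ on $S$ and $\cP$ on $S^c$, we have $\mu\geq\min_T[f^*(T)+t|T^c|]=f^*(S)+t|S^c|$. Hence,
\begin{align}
H(V_S,W_{S^c}|S,G^n)\geq H(W^*_S,W_{S^c}|S,G^n)\geq\EE\big[f^*(S)+t|S^c|-\Xi\big]-n-\eta\,.
\label{eq:low2}
\end{align}

Next, take the pattern that is $\cP^*$ on $S$ and empty elsewhere. Since $f$ is monotone, the minimum in $\mu$ is attained at some $T\subseteq S$. By the definitions of $\Xi$ and $S$,
\begin{align}
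f(T)+t^*|S\setminus T|\leq f^*(S)+\Xi\leq f(T)+t|S\setminus T|+\Xi\,.
\end{align}
It follows that $f(T)\leq f^*(S)+\Xi$ and $s|S\setminus T|\leq\Xi$. The random set $T$ has entropy at most $n$. Bounding $H(V_S|S,T)$ by the cross entropy with $p(v_T)2^{-N|S\setminus T|}$, we obtain
\begin{align}
H(V_S|S,G^n)\leq n+\EE\big[f(T)+N|S\setminus T|\big]\leq n+\EE\big[f^*(S)+(L+1)\Xi\big]\,.
\label{eq:up}
\end{align}
Subtracting (\ref{eq:low1}) from (\ref{eq:up}), and (\ref{eq:up}) from (\ref{eq:low2}), gives (\ref{eq:splitA}) and (\ref{eq:splitB}) with errors of at most $(L+2)\EE\,\Xi+2n+\eta$. By (\ref{eq:Xi}), this is at most $\delta(n+\eta)$ for large $s$. \qed

\section{Proof of Lemma~\ref{lem:lock} (Locking)}
\label{app:lock}
Let $q=2^{r\ell}$ and $\alpha=1+\frac1r$, so that $q^\alpha=2^t$. Write $\phi_w=\kb{\phi_w}$ for $w=(x,\kappa)$.

\subsection{Selection of the Bases}
We use a standard net argument (cf.\ \cite{HLSW,ALPZ}). Draw the bases independently from the Haar measure. The squared projection of a fixed unit vector on $j$ vectors of one basis is a variable $\xi$ with $\EE\,\xi^i\leq j(j+1)\cdots(j+i-1)/q^i$. Hence, $\EE\,e^{q\xi/2}\leq2^j$. By independence, for a fixed set $\cA$ of $j$ indices and a fixed unit vector $\psi$,
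\begin{align}
\Pr\Big(\sum_{w\in\cA}|\langle\psi|\phi_w\rangle|^2>u\Big)\leq2^je^{-qu/2}\,.
\end{align}
The unit sphere has a $\frac14$-net of size at most $9^{2q}$, and the norm of a positive operator is at most twice the maximum of its quadratic form on the net. There are at most $2^{tj}$ sets of size $j$. With $u=4\ln9+\frac{2j}{q}(t+3)\ln2$, the union bound gives a failure probability of at most $\sum_{j\geq1}4^{-j}<1$. Thus, for large $\ell$, there are bases such that
\begin{align}
\Big\|\sum_{w\in\cA}\phi_w\Big\|\leq4t\Big(1+\frac{|\cA|}{q}\Big)\quad\text{for all }\cA\,.
\end{align}
For any state $\tau$, the $j$th largest of the numbers $\Tr(\tau\phi_w)$ is then at most $4t(\frac1j+\frac1q)$. Consequently,
\begin{align}
\sum_w\big(\Tr\,\tau\phi_w\big)^\alpha\leq2(4t)^2\Big(\sum_{j\geq1}j^{-\alpha}+1\Big)\leq32(r+2)t^2\leq t^4\,.
\end{align}
For a positive operator $\tau$, the bound becomes $t^4(\Tr\,\tau)^\alpha$. Given a state $\tau$ on $j$ registers, apply it to $\bra{\phi_{w^{j-1}}}\tau\ket{\phi_{w^{j-1}}}$ and use induction on $j$. This yields
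\begin{align}
\sum_{w^j}\big(\Tr\,\tau\phi_{w^j}\big)^\alpha\leq t^{4j}\,,
\label{eq:frame}
\end{align}
where $\phi_{w^j}=\phi_{w_1}\otimes\cdots\otimes\phi_{w_j}$.

\subsection{The Information Bound}
Let $\rho$ be the state before locking, $p(m,w^n)$ its diagonal, and $j=|S^c|$. Define a diagonal operator $\sigma$ with entries
\begin{align}
\sigma(m,w^n)=p(w_S)^2\,2^{-tj}\,p(m|w^n)\,,
\end{align}
where the distribution $p(\cdot|w^n)$ is arbitrary if $p(w^n)=0$. Since $\sigma$ is diagonal,
\begin{align}
D(\rho\|\sigma)=\Gamma(F^n|MK^n)+H(W_S)+tj-H(W_{S^c}|W_S)\,.
\label{eq:Dsigma}
\end{align}
Let $\{\Lambda_z\}$ be the measurement, and let $p(z|m)$ be the true law of its outcome. Define
\begin{align}
\lambda(z|w_S)=q^{-j}\,\Tr\big[\Lambda_z(\phi_{w_S}\otimes\mathbf{1})\big]\,,\quad\lambda(z)=\sum_{w_S}p(w_S)\lambda(z|w_S)\,,\quad h(m,z)=\frac{p(z|m)}{\lambda(z)}\,.
\end{align}
Outcomes with $\lambda(z)=0$ never occur, and we omit them. Since $\lambda$ is a probability distribution, $I(M;Z)\leq\EE\log h$. Apply the lock and the measurement to both $\rho$ and $\sigma$. By data processing and (\ref{eq:DV}),
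\begin{align}
\frac{I(M;Z)}{r+1}\leq D(\rho\|\sigma)+\log\sum_{m,w^n,z}\sigma(m,w^n)\,\Tr(\Lambda_z\phi_{w^n})\,h(m,z)^{\frac1{r+1}}\,.
\label{eq:lockDV}
\end{align}

We have $\Tr(\Lambda_z\phi_{w^n})=\lambda(z|w_S)\,\zeta$, where $\zeta=q^j\,\Tr(\tau\phi_{w_{S^c}})$ and $\tau$ is the state proportional to $\bra{\phi_{w_S}}\Lambda_z\ket{\phi_{w_S}}$. Consider the measure $\nu(m,w^n,z)=\sigma(m,w^n)\lambda(z|w_S)$. By (\ref{eq:frame}) and $q^\alpha=2^t$, we have $\sum\nu\,\zeta^\alpha\leq t^{4n}$. Since $p(w_S)\lambda(z|w_S)\leq\lambda(z)$, we also have $\sum\nu\,h\leq1$. H\"older's inequality, with exponents $\alpha$ and $r+1$, then bounds the sum in (\ref{eq:lockDV}) by $t^{4n}$. Together with (\ref{eq:Dsigma}), this proves (\ref{eq:lock}). \qed

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}
Fix $r\geq\max\{2,2/\eps\}$ and let $s=\lceil(\log d)/L\rceil$, so that $\log d\leq N<\log d+L$. The channel $\cL$ is the restriction of (\ref{eq:J}) to the span of $d$ basis vectors. Constants in $O(\cdot)$ depend only on $r$.

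\subsection*{Part 1}
Consider a one-way code with a uniform message $M$ and cribbing outcome $Z$. By Fano's inequality and the Holevo bound, it suffices to bound $\frac1nI(M;A_1'^nZ)$.

\subsection{Reduction to the Cribbing Measurement}
Let $\hat A=(G^n,\Theta^n,K^n,Y^n)$ be the outcome of a standard-basis measurement of $A_1'^n$. This measurement is used in the analysis only, and does not restrict the decoder. We have $I(M;A_1'^n|Z)\leq H(A_1'^n|Z)\leq H(\hat A|Z)$. Hence, for any function $U$ of $\hat A$,
\begin{align}
I(M;A_1'^nZ)&\leq I(U;Z)+I(M;Z|U)+H(U|Z)+H(\hat A|U)\nonumber\\
&=H(\hat A)+I(M;Z|U)\leq n\log\dim A_1'+I(M;Z|U)\,.
\label{eq:reduce}
\end{align}

Given $M$ and $\hat A$, Alice 2 holds a copy of the seeds in a known basis state, and the locked version of a register $F^n$. The state of $F^n$ arises as follows. The permutations $\pi_{G_i}$ are applied to the codeword, $K^n$ and $Y^n$ are measured, and block $a$ of $F_i$ then undergoes the phase operator
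\begin{align}
\prod_{b=1}^{b_0}\sZ^{\Theta_{i,a+b}Y_{i,b}}\,.
\label{eq:phases}
\end{align}
Let $X^n$ be the outcome of measuring $F^n$ in the standard basis, and let $V_i=\pi_{G_i}^{-1}(X_i,K_i,Y_i)$. We never refer to $X^n$ and $Z$ jointly. The seeds are uniform, and $(M,V^n)$, $G^n$, and $\Theta^n$ are mutually independent.

\subsection{Splitting the Channel Uses}
Apply Lemma~\ref{lem:split} with $W=(X,K)$, $W^*=Y$, and $\eta=0$. This is permitted since $b_0>a_0+r^3$. Denote the resulting set by $S_0$, and let
\begin{align}
\cI=S_0^c\,,\qquad U=(G^n,\Theta^n,S_0,Y_{S_0})\,.
\end{align}
Then, $U$ is a function of $\hat A$. With $t=(a_0+r^3)s$,
\begin{align}
H(W_{S_0}|U)\leq\delta n\,,\qquad t\,\EE|\cI|-H(W_{\cI}|W_{S_0},U)\leq\delta n\,.
\end{align}
Now apply Lemma~\ref{lem:lock} for each value of $U$, and then use part 2 of Lemma~\ref{lem:coh} to measure $F_{S_0}$. We obtain
\begin{align}
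\frac{I(M;Z|U)}{r+1}\leq\Gamma(F_{\cI}|M,K^n,U,X_{S_0})+3\delta n+4n\log N\,.
\label{eq:afterlock}
\end{align}

Let $\Sigma=(M,S_0,V_{S_0},G_{S_0})$. Since $H(S_0)\leq n$,
\begin{align}
n\log k-n\leq H(G^n|M,V^n,S_0)\leq\EE|S_0|\log k+H(G_{\cI}|V_{\cI},\Sigma)\,.
\end{align}
Therefore, when Lemma~\ref{lem:split} is applied to $(G_{\cI},V_{\cI})$ conditioned on $\Sigma$, the average of $\eta$ is at most $n$. The average errors in (\ref{eq:splitA}) and (\ref{eq:splitB}) are then at most $2\delta n$.

\subsection{A Recursion for the Coherence}
From here on, $F$, $X$, $K$, and $Y$ refer to the uses in $\cI$, and a subscript $a$ or $b$ is a block index. For example, $F_{\leq a}$ consists of the first $a$ blocks in each of these uses, and $Y_{b,T}$ consists of block $b$ in the uses $T\subseteq\cI$. Define
\begin{align}
\Gamma(a,b)=\Gamma(F_{\leq a}\,|\,X_{>a},K,Y_{>b},\Sigma,G^n,\Theta^n)\,.
\end{align}
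The coherence in (\ref{eq:afterlock}) is $\Gamma(a_0,b_0)$. Clearly, $\Gamma(0,b)=0$ and $\Gamma(a,b)\leq na_0s\leq nN/2$. We claim that, for $a\geq1$ and $b\geq a+2$,
\begin{align}
\Gamma(a,b)\leq\tfrac12\Gamma(a-1,b)+\tfrac12\Gamma(a,b-1)+3\delta n\,.
\label{eq:rec}
\end{align}

To prove this, apply Lemma~\ref{lem:split}, conditioned on $\Sigma$, to the hashes
\begin{align}
W^*=(X_{>a},K,Y)\,,\qquad W=(X,K,Y_{\geq b})\,.
\end{align}
The first is longer than the second by $b-a-1\geq1$ blocks. Let $S\subseteq\cI$ be the resulting set, and put
\begin{align}
T=\cI\setminus S\,,\qquad Q=(X_{>a},K,Y_{>b},\Sigma,G^n,\Theta^n,S)\,.
\end{align}
By (\ref{eq:splitA}) and (\ref{eq:splitB}),
\begin{align}
H(X_{a,S}|Q,Y)\leq2\delta n\,,\qquad s\,\EE|T|-H(Y_{b,T}|Q,X)\leq2\delta n\,.
\label{eq:two}
\end{align}
For the second bound, use the chain rule in (\ref{eq:splitB}), and bound the entropy of $(X,K,Y_{>b})_T$ by its length.

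The set $S$ is determined without measuring $F_{\leq a}$. Thus, $Q$ is classical side information for $F_{\leq a}$, and $\Gamma(a,b)\leq\Gamma(F_{\leq a}|Q)$. The operators (\ref{eq:phases}) commute with all the measurements that produce $Q$ and $Y$. Hence, given the other components of $Q$, the seed $\Theta^n$ is uniform, and the state before the phases does not depend on it.

Consider the factor of (\ref{eq:phases}) that acts on block $a'$ and is controlled by $Y_{b'}$. If $a'>a$, it has no effect, because block $a'$ is measured. If $b'>b$, it is a diagonal unitary determined by $Q$, and so it changes none of the coherences below. We may therefore retain only the factors with $a'\leq a$ and $b'\leq b$. Among these, the bit $\Theta_{i,a+b}$ occurs only for $(a',b')=(a,b)$. Flipping this bit for all $i\in T$ applies $\sZ^{Y_{b,T}}$ to $F_{a,T}$, and it preserves the distribution of $\Theta^n$.

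Apply part 3 of Lemma~\ref{lem:coh} to each seed value and its flipped version, and average. This gives
\begin{align}
2\Gamma(F_{\leq a}|Q)\leq\Gamma(F_{<a}F_{a,S}|Q,X_{a,T})+\Gamma(F_{\leq a}|Q,Y_{b,T})+s\,\EE|T|-H(Y_{b,T}|Q,X)\,.
\label{eq:step}
\end{align}
By parts 1 and 2 of the same lemma, (\ref{eq:two}), and $H(S)\leq n$,
\begin{align}
\Gamma(F_{<a}F_{a,S}|Q,X_{a,T})&\leq\Gamma(F_{<a}|Q,X_a)+H(X_{a,S}|Q,Y)\leq\Gamma(a-1,b)+n+2\delta n\,,\\
\Gamma(F_{\leq a}|Q,Y_{b,T})&\leq\Gamma(F_{\leq a}|Q,Y_b)\leq\Gamma(a,b-1)+n\,.
\end{align}
Substituting these bounds and (\ref{eq:two}) into (\ref{eq:step}) proves (\ref{eq:rec}).

\subsection{Solving the Recursion}
Start a random walk at $(a_0,b_0)$. In each step, decrease either $a$ or $b$ by one, with equal probabilities, and stop when $a=0$ or $b-a=1$. The walk stops within $a_0+b_0\leq L$ steps. The difference $b-a$ is a simple symmetric random walk that starts at $2r^3$. By Kolmogorov's maximal inequality, it reaches $1$ with probability at most
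\begin{align}
\frac{a_0+b_0}{(2r^3-1)^2}\leq\frac1{r^2}\,.
\end{align}
Iterating (\ref{eq:rec}) along the walk yields
\begin{align}
\Gamma(a_0,b_0)\leq\frac{nN}{2r^2}+3L\delta n\,.
\end{align}
Since $r+1\leq3r/2$, it follows from (\ref{eq:afterlock}) that
\begin{align}
\frac1nI(M;Z|U)\leq\frac{3N}{4r}+O(\sqrt N)\,.
\end{align}
The key has $r^3s\leq N/(2r)$ bits, and thus
\begin{align}
\log\dim A_1'=\frac N2+\frac32r^3s+\log k+a_0+b_0\leq\frac N2+\frac{3N}{4r}+O(\sqrt N)\,.
\end{align}
These bounds hold for every $n$ and every code. By (\ref{eq:reduce}),
\begin{align}
C^{\to}(\cL)\leq\Big(\frac12+\frac3{2r}\Big)N+O(\sqrt N)\leq\Big(\frac12+\eps\Big)\log d
\end{align}
for sufficiently large $d$.

\subsection*{Part 2}
Alice 1 sends a basis state $\ket{v}$. Bob measures $A_1'$ in the standard basis and obtains $(g,\theta,\kappa,y)$. He sends $\kappa$ to Alice 2, using $r^3s\leq\eps\log d$ bits. She measures in the basis $\{\ket{\phi_{x,\kappa}}\}_x$, finds $x$ with certainty, and replies with $a_0s$ bits, which is at most $\frac12\log d$ for large $d$. Bob then recovers $v=\pi_g^{-1}(x,\kappa,y)$.

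If Bob sends his entire outcome instead, then Alice 2 recovers $v$ herself. Hence, $C^{\leftarrow}(\cL)=C^{\leftrightarrow}(\cL)=\log d$. \qed

\section{Proof of Theorem~\ref{th:MAC}}
\label{app:MAC}
\subsection*{Part 1}
Given a code for $\cN\circ\cL$, fix a value of $M_2$ whose conditional error probability is at most the average. Alice 2's measurements compose into a single measurement on $E^n$, with outcome $Z$. Bob's output is obtained from $(A_1'^n,Z)$ by preparing $A_2^n$ and applying $\cN^{\otimes n}$. Absorbing these operations into the decoder gives a one-way code. Hence, $R_1\leq C^{\to}(\cL)$ in all three scenarios, even if the cribbing measurement depends on $M_2$.

Conversely, take a one-way code of length $n$, rate $R$, and error probability $\eps'$. Choose $C_0$ large enough to describe its outcome $Z$. Use the code repeatedly over $\cN_{C_0}\circ\cL$, with Alice 2 sending each outcome after the corresponding block has ended. This scheme is strictly causal. It induces a classical memoryless channel with mutual information at least $(1-\eps')nR-1$ per block. With an outer code, every $R_1<C^{\to}(\cL)$ is therefore achievable for some $C_0$.

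\subsection*{Part 2}
Take the channel of Appendix~\ref{app:main} with $d=2^N$. The outer bound on $R_1$ follows from part 1 and Theorem~\ref{th:main}. As for $R_2$, the state of $M_1A_1'^n$ does not depend on $M_2$, and Bob receives only $nC_0$ further classical bits. Thus, $I(M_2;B^n|M_1)\leq nC_0$, and $R_2\leq C_0$ by Fano's inequality.

For the inner bound, let Alice 1 send basis states, and let Bob measure $A_1'$ in the standard basis. For a uniform input $V$, the resulting classical channel has
\begin{align}
I(V;G,K,Y)=(r^3+b_0)s\geq\tfrac12\log d\,.
\end{align}
Alice 2 uses her link for $M_2$ alone.

\subsection*{Part 3}
Run the protocol from part 2 of Theorem~\ref{th:main} in every channel use. Alice 2 stores $E_i$ until the key arrives on the feedback link, and she sends her outcome at time $i+1$. This occupies at most $\frac12\log d$ bits of her link per use, and the remaining bits carry $M_2$. \qed

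\end{document}
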